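\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\hgt}{ht}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Singularities of time-optimal controls in a ball:\\ a Goh condition for the limit case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider minimum time for smooth control-affine systems with control in the unit ball of $\R^k$, $k\ge2$. Every optimal control is shown to have an extremal lift with the following property. At each time where the control is not smooth, either it jumps between two arcs that are smooth up to that time, or the covector annihilates the controlled fields and all brackets of length two. No genericity or rank assumption is needed. When these fields and brackets span the tangent space, optimal controls are therefore piecewise smooth, and the extremals found by Orieux and Roussarie at generic limit points are never optimal. For generic systems of everywhere independent fields, optimal controls are smooth outside a countable set, whose order of accumulation we bound explicitly. For odd $k$ we prove such a bound for all extremals, a case left open by Boarotto, Chitour and Sigalotti.
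\end{abstract}

\section*{Introduction}

Consider, on a manifold $M$ of dimension $n$, the system
\[
\dot x=F_0(x)+u_1F_1(x)+\dots+u_kF_k(x),\qquad u\in B,
\]
where $B$ is the closed Euclidean unit ball. Without drift, minimizing time amounts to minimizing a sub-Riemannian length. Minimizers are then smooth as soon as the distribution has step two, because strictly abnormal ones satisfy Goh's condition \cite{Goh,AS}. With a drift, the switching function may vanish at a single instant while the control stays on the sphere, and the classical condition says nothing there.

The locus $\Sigma$ where the switching function vanishes has three parts. Two of them, $\Sigma_-$ and $\Sigma_+$, are understood \cite{CD,AB1,AB2,CFOR}: extremals cross the first with one jump of the control and do not reach the second from outside. The third part $\Sigma_0$ is the limit case, and it is excluded by hypothesis in \cite{AB2}. For $n=4$ and $k=2$, Orieux and Roussarie \cite{OR} showed that extremals do reach or leave $\Sigma_0$, and they described the flow under a transversality condition. Their analysis does not cover the points where that condition fails, and it does not decide optimality. For generic systems, Boarotto, Chitour and Sigalotti \cite{BCS} proved that extremal controls are smooth outside a countable set when $k$ is even, following \cite{BS} for $k=1$. They left odd $k\ge3$ as an open problem \cite[\S1.3]{BCS}. This leads to two questions.

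\smallskip
-- Which singularities of the extremal flow occur on time-optimal trajectories?

-- How large can the set of irregular times of a generic system be, for an arbitrary number of inputs?
\smallskip

Theorem \ref{main} addresses the first question for all smooth systems. Apart from simple switchings, an optimal control can be irregular only where one fixed extremal lift annihilates $F_1,\dots,F_k$ and all brackets of length two. This extends the step-two theorem to systems with drift (Corollary \ref{steptwo}). Under the rank assumption of \cite{OR}, the limit case thus produces no singularity of an optimal control, however degenerate the contact. Theorems \ref{gen} and \ref{odd} address the second question for everywhere independent fields, which is the setting of \cite{BCS}.

The proof of Theorem \ref{main} compares two orders of magnitude. Replace an arc of length $\ell$ next to the contact by one that takes the extra time $\delta\ell$. Since the ball is round, this leaves room for loops of area $\delta^{3/2}\ell^2$ in every plane. If the control is irregular at the contact, the extra time can be recovered elsewhere at a cost of order $\delta^2\ell^2$ only.

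Variations of time go back to Agrachev and Gamkrelidze \cite{AG}. Cutting a curve at small scale and then correcting its endpoint is the method of \cite{LM,HL}. The influence of the shape of the control set on conditions of Goh type was studied by Dmitruk \cite{Dm}; see also \cite{AR} for controls on the boundary. Our jet counts follow \cite{CJT}, and the use of iterated derived sets comes from \cite{BS,BCS}.

\section{Setting}

Let $F_0,\dots,F_k$ be smooth vector fields on $M$, with $k\ge2$. Controls are measurable, and the problem is
\begin{equation}\label{P}
\dot x=F_0(x)+\sum_{i=1}^ku_iF_i(x),\quad u(t)\in B,\quad x(0)=x_0,\quad x(t_f)=x_f,\quad t_f\to\min .
\end{equation}
For $z=(x,p)\in T^*M$ put
\[
H_i=\la p,F_i\ra,\qquad F_{ij}=[F_i,F_j]=DF_j\,F_i-DF_i\,F_j,\qquad H_{ij}=\{H_i,H_j\}=\la p,F_{ij}\ra .
\]
A \emph{lift} of a trajectory is a solution of $\dot z=\vec H_0+\sum u_i\vec H_i$ above it. Let $h=(H_1,\dots,H_k)$ and $a=(H_{01},\dots,H_{0k})$, and let $A$ be the skew-symmetric matrix with $(Av)_j=\sum_{i\ge1} v_iH_{ij}$. Along a lift, $a$ and $A$ are Lipschitz and
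\begin{equation}\label{hdot}
\dot h=a+Au .
\end{equation}
A lift is an \emph{extremal} if $p\ne0$ and $\la h,u\ra=|h|$ almost everywhere. With $\rho=|h|$ we then have
\begin{equation}\label{rho}
h=\rho u,\qquad \dot\rho=\la u,\dot h\ra\qquad\text{a.e.}
\end{equation}
This also holds on $\{h=0\}$, where both derivatives vanish almost everywhere.

The singular locus $\Sigma=\{h=0\}$ is the union of
\begin{align*}
\Sigma_-&=\{z\in\Sigma:\ a+Av\neq0\text{ for all }v\in B\},\\
\Sigma_0&=\{z\in\Sigma:\ a+Av=0\text{ for some $v$ with }|v|=1\},\\
\Sigma_+&=\Sigma\setminus(\Sigma_-\cup\Sigma_0).
\end{align*}
For $k=2$ these are the parts of $\Sigma$ where $\Delta=H_{01}^2+H_{02}^2-H_{12}^2$ is respectively positive, zero and negative. We also set
\[
\Sigma_*=\{h=0,\ a=0,\ A=0\}.
\]
There is no nonzero covector of $\Sigma_*$ above $x$ exactly when
\begin{equation}\label{A}\tag{A}
\operatorname{span}\{F_l(x),\,F_{ij}(x):\ 1\le l\le k,\ 0\le i<j\le k\}=T_xM .
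\end{equation}
This is weaker than the assumption $\det(F_1,F_2,F_{01},F_{02})\ne0$ of \cite{OR}. We use \eqref{A} only where it is stated.

\begin{definition}
A time is \emph{regular} if $u$ agrees almost everywhere with a smooth function on a neighborhood of it in $[0,t_f]$. The other times are \emph{irregular}, and they form a closed set $S(u)$. A time $\bar t\in(0,t_f)$ is a \emph{simple switching} if, for some $\varepsilon>0$, $u$ agrees almost everywhere with smooth functions on the closed intervals $[\bar t-\varepsilon,\bar t]$ and $[\bar t,\bar t+\varepsilon]$, and these functions differ at $\bar t$.
\end{definition}

Every extremal lift lies in $\Sigma$ at the irregular times. For analytic systems, ``smooth'' may be read as ``analytic'' in this definition and throughout Section \ref{sec2}.

\section{Singularities of optimal controls}\label{sec2}

\subsection{The case $\Sigma_-$}

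The next lemma is essentially contained in \cite{AB2,CFOR}. We give a proof because we need smoothness up to the switching time.

\begin{lemma}\label{minus}
Let $z$ be an extremal with $z(\bar t)\in\Sigma_-$. Then $\bar t$ is an isolated zero of $h$. It is a simple switching if $0<\bar t<t_f$, and a regular time otherwise.
\end{lemma}

\begin{proof}
Shift $\bar t$ to $0$, write $\bar a,\bar A$ for the values there, and consider $t>0$. Since $0$ is not in the compact convex set $\bar a+\bar AB$, equation \eqref{hdot} gives $c\,t\le\rho\le Ct$ for small $t$, with $c>0$.

The norm of $(d-\bar A)^{-1}\bar a$ tends to $0$ as $d\to+\infty$. It exceeds $1$ for small $d>0$, since otherwise a limit point $v\in B$ would solve $\bar a+\bar Av=0$. Hence $\bar a+\bar Au_+=d\,u_+$ for some $d>0$ and some unit vector $u_+$. The function $E=\rho-\la u_+,h\ra=\frac12\rho|u-u_+|^2$ satisfies
\[
\dot E=\la u-u_+,\,d\,u_++\bar A(u-u_+)+O(t)\ra=-\tfrac d2|u-u_+|^2+O(t|u-u_+|)\le Ct^2 .
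\]
Therefore $u-u_+=O(t)$.

In the time $s$ given by $dt=\rho\,ds$, the curve $(z,\rho,u)$ is an orbit of the smooth field
\[
z'=\rho\Big(\vec H_0+\sum u_i\vec H_i\Big),\qquad \rho'=\rho\la a,u\ra,\qquad u'=a+Au-\la a,u\ra u
\]
on $T^*M\times\R\times S^{k-1}$. It converges exponentially to the equilibrium $(z(0),0,u_+)$ as $s\to-\infty$. The linearization there is block triangular. Its diagonal blocks are $d$ for $\rho$, zero for $z$, and $-d$ plus a skew-symmetric operator for $u$. The orbit therefore lies on the strong unstable manifold \cite{HPS}, a smooth curve transverse to $\{\rho=0\}$. So $z$, $u$ and $\dot\rho=\la a,u\ra$ are smooth functions of $\rho$ up to $\rho=0$, where $\dot\rho=d$. It follows that $u$ is smooth in $t\ge0$.

Reversing time treats $t\le0$. The left limit $u_-$ satisfies $\la\bar a,u_-\ra<0<\la\bar a,u_+\ra$, so $u_-\ne u_+$.
\end{proof}

\subsection{The cases $\Sigma_0$ and $\Sigma_+$}

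Here we need only one fact about the extremal flow.

\begin{lemma}\label{flat}
If an extremal satisfies $z(\bar t)\in\Sigma\setminus\Sigma_-$, then $h(z(t))=O(|t-\bar t|^{4/3})$.
\end{lemma}

\begin{proof}
With the notation above, pick $v\in B$ such that $\bar a+\bar Av=0$. Then $\dot h=\bar A(u-v)+O(t)$. The function $E=\rho-\la v,h\ra$ satisfies $\dot E=\la u-v,\dot h\ra=O(t)$ and $E\ge\frac12\rho|u-v|^2$. Thus $\rho\dot\rho^2\le C(E+t^2)=O(t^2)$, that is, $\frac{d}{dt}\rho^{3/2}=O(t)$.
\end{proof}

\begin{theorem}\label{main}
Every time-optimal control $u$ of \eqref{P} has an extremal lift $z$ with the following property. Each irregular time $t$ with $z(t)\notin\Sigma_*$ is a simple switching, at which some extremal lift crosses $\Sigma_-$. Moreover, $|u|=1$ almost everywhere on $\{t: z(t)\notin\Sigma_*\}$.
\end{theorem}

\begin{corollary}\label{steptwo}
Suppose that \eqref{A} holds along a time-optimal trajectory. Then there is a finite subdivision $0=t_0<\dots<t_r=t_f$ such that, on each closed interval $[t_{j-1},t_j]$, the control agrees almost everywhere with a smooth map into the unit sphere. These maps are analytic if the system is.
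\end{corollary}

For $F_0=0$ the set $\Sigma_-$ is empty, and we recover the smoothness of minimizers in step two. The transversality condition in the next statement is the genericity condition of \cite{OR}, written intrinsically.

\begin{corollary}\label{notopt}
Let $k=2$. Let $z$ be an extremal with $\bar z=z(\bar t)\in\Sigma_0$, and assume \eqref{A} at $x(\bar t)$. Put $v=-A(\bar z)^{-1}a(\bar z)$ and suppose that
\[
\{H_0+v_1H_1+v_2H_2,\ \Delta\}(\bar z)\neq0 .
\]
Then the trajectory is not time-optimal on any interval of positive length containing $\bar t$, even as an endpoint.
\end{corollary}

\begin{remark}
The proof compares the trajectory only with uniformly close ones, so these statements also hold for local optimality in the $C^0$ sense.
\end{remark}

\subsubsection{Proof of Theorem \ref{main}}

\paragraph{Homogenization.}
On $M\times\R$, with last coordinate $\tau$, define
\[
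G_v=v_0(F_0+\partial_\tau)+\sum_{i\ge1}v_iF_i,\qquad v=(v_0,v')\in\R\times\R^k .
\]
Let $\mathcal C=\{|v'|\le v_0\}$, $\mathbf e=(1,0)$ and $\hat u=(1,u)$. The curve $q(t)=(x(t),t)$ solves $\dot q=G_{\hat u}(q)$. Choose a product chart in which $q(t_f)=0\in\R^{n+1}$. Let $\mathcal E(v)$ be the value at $t_f$ of the solution of $\dot q=G_{v(t)}(q)$ starting from $(x_0,0)$. If $v$ takes values in $\mathcal C$ and $\inf v_0>0$, this solution, reparametrized by $\tau$, is an admissible trajectory. Optimality therefore implies, for all such $v$,
\begin{equation}\label{opt}
\mathcal E(v)\neq-\varepsilon\,\partial_\tau\qquad\text{for every }\varepsilon>0 .
\end{equation}

Let $G^t_v$ be the push-forward of $G_v$ by the flow of $G_{\hat u}$ from time $t$ to time $t_f$. Put
\[
g(t)v=G_v^t(0),\qquad \omega_t(v,\tilde v)=[G^t_v,G^t_{\tilde v}](0),\qquad Q_{s,t}(v,\tilde v)=DG^t_{\tilde v}(0)\,G^s_v(0).
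\]
These are Lipschitz in $s$ and $t$. They satisfy $\dot g(t)=\omega_t(\hat u(t),\cdot)$ and $Q_{t,t}(v,\tilde v)-Q_{t,t}(\tilde v,v)=\omega_t(v,\tilde v)$. By variation of constants, $\mathcal E(\hat u+\nu)$ is the value at $t_f$ of the solution of $\dot y=G^t_{\nu(t)}(y)$, $y(0)=0$. Hence
\begin{equation}\label{taylor}
\mathcal E(\hat u+\nu)=\int g(t)\nu(t)\,dt+\iint_{s<t}Q_{s,t}(\nu(s),\nu(t))\,ds\,dt+O(\|\nu\|_{L^1}^3).
\end{equation}

A covector $\mu=(p_f,-p^0)$ at $0$ determines the lift $z_\mu$ with $p(t_f)=p_f$. The components of $\mu g(t)$ are $(H_0-p^0,h)$, and the matrix of $\mu\omega_t$ is $(H_{ij})_{0\le i,j\le k}$, all evaluated at $z_\mu(t)$.

\paragraph{Two families of covectors.}
For $w=(w_0,w')\in\R\times\R^k$ set
\[
X_wv=w_0v+(\la w',v'\ra,\,v_0w').
\]
The map $e^{X_w}$ is a dilation composed with a Lorentz boost, so it preserves $\mathcal C$. Define a subspace and a convex cone of $\R^{n+1}$ by
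\begin{align*}
L&=\Big\{\int g\,X_{w}\hat u\,dt:\ w\in L^\infty([0,t_f],\R^{1+k})\Big\},\\
K&=L+\Big\{\int g\,v\,dt:\ v\in L^\infty([0,t_f],\mathcal C)\Big\}+\R_+\partial_\tau .
\end{align*}
A covector $\mu$ annihilates $L$ if and only if, almost everywhere along $z_\mu$,
\begin{equation}\label{weak}
\la h,u\ra=p^0-H_0,\qquad h=(p^0-H_0)\,u .
\end{equation}
Let $\Lambda\subset L^\perp$ be the closed cone of covectors that are nonpositive on $K$. For $\lambda\in\Lambda$ we have in addition $|h|\le p^0-H_0$, and so
\begin{equation}\label{strong}
\la h,u\ra=|h|=p^0-H_0 .
\end{equation}
If $p_f=0$, this forces $p^0=0$. Thus $z_\lambda$ is an extremal for every nonzero $\lambda\in\Lambda$.

Let $Z=\{t:\ g(t)\mathbf e\in L\}$. If $t\notin Z$, some $\mu\in L^\perp$ has $H_0\ne p^0$ near $t$. By \eqref{weak}, $u=h/(p^0-H_0)$ and $|u|=1$ there. Then $z_\mu$ solves a smooth differential equation, so \emph{every time outside $Z$ is regular}.

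If $t\in Z$, then $H_0(z_\lambda(t))=p^0$, and so $z_\lambda(t)\in\Sigma$, for all $\lambda\in\Lambda$. Let $Z_0$ be the set of $t\in Z$ at which none of these points lies in $\Sigma_-$. By Lemma \ref{minus}, the points of $Z\setminus Z_0$ are isolated in $Z$, and they are simple switchings or regular endpoints. The theorem will follow if we find a unit covector $\lambda\in\Lambda$ with $z_\lambda(Z_0)\subset\Sigma_*$. Since the unit covectors of $\Lambda$ form a compact set, it suffices to prove the following.

\begin{proposition}\label{goh}
For any distinct $t_1,\dots,t_r\in Z_0$, $r\ge0$, there is a unit covector $\lambda\in\Lambda$ with $z_\lambda(t_j)\in\Sigma_*$ for all $j$.
\end{proposition}

\paragraph{Loops in a thin cap.}
Call a Lipschitz curve $\gamma:[0,1]\to\R^k$ a \emph{balanced loop} if $\gamma(0)=\gamma(1)=0$ and $\int\gamma=0$. Its area is the bivector $\frac12\int\gamma\wedge\dot\gamma$.

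\begin{lemma}\label{loops}
There is $c=c(k)>0$ with the following property. Let $\bar u\in B$ and $0<\delta\le1$. Every bivector $\beta$ with $|\beta|\le c\,\delta^{3/2}$ is the area of a balanced loop $\gamma_\beta$ with $|\bar u+\dot\gamma_\beta|\le1+\frac34\delta$, and $\dot\gamma_\beta\in L^\infty$ depends continuously on $\beta$.
\end{lemma}

\begin{proof}
For each $i<j$, run through the rectangle with sides $\sqrt{|\beta_{ij}|/2}\,e_i$ and $\operatorname{sgn}(\beta_{ij})\sqrt{|\beta_{ij}|/2}\,e_j$. Then run through the pointwise negatives of these rectangles, spending the same time on every side. This balanced loop has area $\beta$. Its speed is at most $\frac12$ if $|\beta|\le c$ and $c$ is small.

Now apply the linear map that multiplies a line containing $\bar u$ by $\delta$, and its orthogonal complement by $\sqrt\delta$. Its action on bivectors is symmetric with eigenvalues at least $\delta^{3/2}$, so all the required areas are obtained. The new loops satisfy $|\la\bar u,\dot\gamma\ra|\le\delta/2$ and $|\dot\gamma|^2\le\delta/4$. Hence $|\bar u+\dot\gamma|^2\le1+\frac54\delta\le(1+\frac34\delta)^2$.
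\end{proof}

\paragraph{The variation.}
Since $t_j\in Z$, there is $w^*$ with
\begin{equation}\label{wstar}
\int g\,X_{w^*}\hat u\,dt=-\sum_jg(t_j)\mathbf e .
\end{equation}
We may take $w^*=0$ near the $t_j$. Indeed, the functions vanishing near these times give a dense subspace of the finite-dimensional space $L$, hence all of $L$.

For small $\ell>0$ let $I_j=[s_j,s_j+\ell]\subset[0,t_f]$ have $t_j$ as an endpoint. Let $\bar u_j^\ell$ be the mean of $u$ on $I_j$, and put
\[
\xi_j^\ell(s)=\frac1\ell\int_{t_j}^{s_j+\ell s}\hat u\,dt,\qquad 0\le s\le1 .
\]
From now on $\ell\to0$ along a sequence for which $\xi_j^\ell\to\xi_j$ uniformly and $\bar u_j^\ell\to\bar u_j\in B$. The derivatives $\dot\xi_j^\ell$ then converge weakly. Writing $\omega_j=\omega_{t_j}$, we have
\begin{equation}\label{gexp}
g(s_j+\ell s)=g(t_j)+\ell\,\omega_j(\xi_j^\ell(s),\cdot)+O(\ell^2).
\end{equation}
For $\lambda\in\Lambda$, Lemma \ref{flat} and \eqref{strong} give $\lambda g=o(\ell)$ on $I_j$. Therefore
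\begin{equation}\label{kernel}
\xi_j(s)\in\ker(\lambda\omega_j)\qquad\text{for all }s\in[0,1]\text{ and }\lambda\in\Lambda .
\end{equation}

Fix $\delta\in(0,1]$. Take $w\in L^\infty([0,t_f],\R^{1+k})$, $v\in L^\infty([0,t_f],\mathcal C)$ and bivectors $\beta_j$ with $|\beta_j|\le c\,\delta^{3/2}$. Let $\gamma_j$ be the loop given by Lemma \ref{loops} for $\bar u_j$ and $\beta_j$. Define
\[
v_\ell(t)=\begin{cases}
\big(1+\delta,\ \bar u_j^\ell+\dot\gamma_j((t-s_j)/\ell)\big),& t\in I_j,\\[2pt]
\exp\big(\ell\delta X_{w^*(t)}+\ell^2X_{w(t)}\big)\hat u(t)+\ell^2v(t),&\text{elsewhere.}
\end{cases}
\]
For small $\ell$ this control takes values in $\mathcal C$, and its first component is at least $\frac12$.

\begin{lemma}\label{expansion}
There is a vector $R_\delta$, independent of $w$, $v$ and the $\beta_j$, such that
\[
\ell^{-2}\mathcal E(v_\ell)\longrightarrow\int g\,X_w\hat u\,dt+\int g\,v\,dt+\sum_j\omega_j(\beta_j)+R_\delta ,
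\]
uniformly in the $\beta_j$ and in bounded $w,v$. Moreover $|\lambda R_\delta|\le C\delta^2$ for all unit $\lambda\in\Lambda$, with $C$ independent of $\delta$.
\end{lemma}

\begin{proof}
Apply \eqref{taylor} to $\nu=v_\ell-\hat u$, whose $L^1$ norm is $O(\ell)$. Identify $\R^k$ with $\{0\}\times\R^k$. On $I_j$ we have $\nu(s_j+\ell s)=\dot\eta_j^\ell(s)$, where $\eta_j^\ell(0)=0$ and $\eta_j^\ell(1)=\delta\mathbf e$ exactly. The curves $\eta^\ell_j$ are uniformly Lipschitz and converge uniformly to $\eta_j=\zeta_j+\gamma_j$, with
\[
\zeta_j(s)=s\big(\xi_j(1)-\xi_j(0)+\delta\mathbf e\big)-\xi_j(s)+\xi_j(0).
\]
By \eqref{gexp}, the integrals over $I_j$ and $I_j\times I_j$ in \eqref{taylor} add up to
\begin{equation}\label{local}
\ell\delta\,g(t_j)\mathbf e+\frac{\ell^2\delta^2}2Q_{t_j,t_j}(\mathbf e,\mathbf e)+\ell^2\int_0^1\Big(\omega_j(\xi_j,\dot\eta_j)+\frac12\omega_j(\eta_j,\dot\eta_j)\Big)ds+o(\ell^2).
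\end{equation}
After an integration by parts, the last integral equals
\[
\omega_j(\beta_j)+\int_0^1\omega_j(\xi_j+\zeta_j,\dot\gamma_j)\,ds+R^j_\delta,\qquad
R^j_\delta=\int_0^1\Big(\omega_j(\xi_j,\dot\zeta_j)+\frac12\omega_j(\zeta_j,\dot\zeta_j)\Big)ds .
\]
The middle term vanishes, because $\xi_j+\zeta_j$ is affine in $s$ and $\gamma_j$ is balanced. For $\lambda\in\Lambda$, \eqref{kernel} shows that $\xi_j\equiv0$ and $\zeta_j(s)\equiv s\delta\mathbf e$ modulo $\ker(\lambda\omega_j)$. Hence $\lambda R^j_\delta=0$.

Outside the $I_j$, the linear term of \eqref{taylor} equals
\[
\ell\delta\int g\,X_{w^*}\hat u\,dt+\ell^2\int g\Big(X_w\hat u+v+\frac{\delta^2}2X_{w^*}^2\hat u\Big)dt+O(\ell^3).
\]
By \eqref{wstar}, its first term cancels the terms of order $\ell$ in \eqref{local}.

In the rest of the double integral we may replace $\nu$ by $\ell\delta X_{w^*}\hat u$ outside the $I_j$, and by the point mass $\ell\delta\mathbf e$ at $t_j$ on $I_j$. The error is $O(\ell^3)$. So this rest, together with the terms in $\delta^2$ displayed above, equals $\ell^2\delta^2R+O(\ell^3)$. Here $R$ depends only on the reference trajectory, on $w^*$ and on the $t_j$. Take $R_\delta=\delta^2R+\sum_jR^j_\delta$.
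\end{proof}

\paragraph{Separation.}
We can now prove Proposition \ref{goh}. Consider the convex set
\[
K_\delta=K+R_\delta+\Big\{\sum_j\omega_j(\beta_j):\ |\beta_j|\le c\,\delta^{3/2}\Big\}.
\]
Suppose that $0$ is an interior point of $K_\delta$. Choose a simplex $D\subset K_\delta$ with $0$ in its interior. Represent each vertex by data $(w,v,\sigma,\beta_1,\dots,\beta_r)$, where $\sigma\ge0$ is the coefficient of $\partial_\tau$, and extend these data affinely to $D$. By Lemma \ref{expansion}, the continuous maps $\ell^{-2}\mathcal E(v_\ell)+\sigma\partial_\tau$ converge uniformly to the identity of $D$. By Brouwer's theorem, for small $\ell$ their images contain a neighborhood of $0$. In particular they contain a point $-\varepsilon\partial_\tau$ with $\varepsilon>0$. This contradicts \eqref{opt}.

Hence some unit covector $\lambda_\delta$ is nonpositive on $K_\delta$. Since $K$ is a cone, $\lambda_\delta\in\Lambda$. Write $|A|^2=\sum_{1\le i<i'}H_{ii'}^2$. Maximizing over the $\beta_j$ gives
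\[
c\,\delta^{3/2}\sum_j\big|A(z_{\lambda_\delta}(t_j))\big|\le-\lambda_\delta R_\delta\le C\delta^2 .
\]
Let $\lambda\in\Lambda$ be a limit point of $\lambda_\delta$ as $\delta\to0$. Then $A(z_\lambda(t_j))=0$ for all $j$. Since $z_\lambda(t_j)\in\Sigma\setminus\Sigma_-$, we also have $a(z_\lambda(t_j))=0$. This proves Proposition \ref{goh} and Theorem \ref{main}.\qed

\subsubsection{Proof of the corollaries}

Under \eqref{A}, no extremal meets $\Sigma_*$. The compact set $S(u)$ then consists of simple switchings, so it is finite. This proves Corollary \ref{steptwo}.

For Corollary \ref{notopt}, note that \eqref{A} gives $H_{12}(\bar z)\neq0$, so $v$ is defined. Shift $\bar t$ to $0$, and suppose that the trajectory is optimal on a short interval with endpoint $0$. After shortening this interval, $u$ is smooth and of norm one on it, by Corollary \ref{steptwo}. Then $\rho=\la h,u\ra$ is smooth, and Lemma \ref{flat} gives $\rho=O(t^2)$ and $\dot\rho=O(t)$. Differentiating $h=\rho u$ yields
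\[
a=\dot\rho\,u-Au+O(t^2).
\]
Thus $u(0)=v$ and $\Delta=|a|^2-|Au|^2=\dot\rho^2+O(t^2)=O(t^2)$. This contradicts the transversality condition.\qed

\section{Generic systems}

For $S\subset\R$ let $S^{(0)}=S$, and obtain $S^{(j+1)}$ by removing the isolated points of $S^{(j)}$. The \emph{height} $\hgt S$ is the least $j$ with $S^{(j)}=\emptyset$. A set of finite height is countable, and its Fuller order in the sense of \cite{BCS} is $\hgt S-1$. If $S_1$ is relatively open in $S$, then $S^{(j)}\cap S_1=S_1^{(j)}$. Hence height can be bounded locally, and
\begin{equation}\label{add}
\hgt S\le\hgt S_1+\hgt(S\setminus S_1).
\end{equation}
Let $2\le k<n$. Let $\mathcal V$ be the space of everywhere linearly independent tuples $(F_0,\dots,F_k)$, with the Whitney $C^\infty$ topology.

\begin{theorem}\label{gen}
For all systems in an open and dense subset of $\mathcal V$, every time-optimal control satisfies
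\[
\hgt S(u)\le\binom{k+m}{k+1},\qquad m=\Big\lceil\frac{4(n-k)}{k(k-1)}\Big\rceil .
\]
\end{theorem}

When $k$ is odd, $A$ is never invertible. Then $\Sigma_+$ is empty, and every contact outside $\Sigma_-$ belongs to the limit case. A direct study of this set removes the optimality assumption, at the price of a larger bound. It answers the question of \cite[\S1.3]{BCS} on odd numbers of inputs.

\begin{theorem}\label{odd}
Let $k$ be odd. For all systems in an open and dense subset of $\mathcal V$, the control of every extremal satisfies
\[
\hgt S(u)\le2\binom{k+2nk}{k+1}.
\]
\end{theorem}

We do not claim that either bound is sharp.

\subsection{Proof of Theorem \ref{gen}}

\paragraph{From smooth controls to measurable ones.}
Let $Y_0,\dots,Y_q$ be smooth vector fields on a manifold, and let $\Phi$ be a smooth vector-valued function. Say that $\Phi$ has \emph{contact less than $m$} if no solution of $\dot z=Y_0+\sum_{i\ge1}c_i(t)Y_i$, with $c$ smooth and $\R^q$-valued, satisfies $\Phi(z(t))=O(t^m)$ as $t\to0$.

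\begin{lemma}\label{zeros}
Let $\Phi$ have contact less than $m$. Let $S\subset\R$ and $z:S\to\Phi^{-1}(0)$. Assume that for every $t\in S$, in a chart and as $s\to t$ in $S$,
\begin{equation}\label{secant}
z(s)-z(t)=(s-t)\Big(Y_0+\sum_{i\ge1} c_i(s,t)Y_i\Big)(z(t))+o(s-t),
\end{equation}
with $c(s,t)$ bounded. Then $\hgt S\le\binom{q+m}{q+1}-1$.
\end{lemma}

\begin{proof}
We argue by induction on $q+m$. If $m=1$, then $\Phi$ has no zero and $S$ is empty. Let $m\ge2$. By \eqref{secant},
\begin{equation}\label{rel}
Y_0\Phi(z(t))+\sum_{i\ge1}c_i(s,t)\,Y_i\Phi(z(t))=o(1).
\end{equation}

Let $S_1$ be the set of $t\in S$ at which $Y_i\Phi(z(t))\ne0$ for some $i\ge1$. It is open in $S$. Near a point of $S_1$ we may assume $Y_q\phi\neq0$ for a component $\phi$ of $\Phi$. By \eqref{rel}, condition \eqref{secant} then holds for the fields
\[
Y_i-\frac{Y_i\phi}{Y_q\phi}\,Y_q,\qquad 0\le i<q .
\]
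Their smooth trajectories are smooth trajectories of the original family, so $\Phi$ still has contact less than $m$. By induction, $\hgt S_1\le\binom{q+m-1}{q}-1$. This also holds for $q=0$, when $S_1$ is empty.

Let $S_2=S\setminus S_1$. By \eqref{rel}, the function $(\Phi,Y_0\Phi,\dots,Y_q\Phi)$ vanishes on $z(S_2^{(1)})$. It has contact less than $m-1$, since along a trajectory $\frac d{dt}\Phi$ is a combination of the $Y_i\Phi$. By induction, $\hgt S_2\le\binom{q+m-1}{q+1}$. Now use \eqref{add}.
\end{proof}

We apply the lemma with $q=k$ and $Y_i=\vec H_i$, on open subsets of $\{p\neq0\}$. Every lift satisfies \eqref{secant}, with $c(s,t)$ the mean of $u$ between $t$ and $s$.

\paragraph{Independence of the jets.}
Along a lift with smooth control, put
\[
\Theta_{ij}=\Big\la p,\Big[F_i,\Big[F_0+\sum_lu_l(t)F_l,\,F_j\Big]\Big]\Big\ra,\qquad1\le i,j\le k .
\]
The derivatives at $t=0$ of $H_{ij}$ and $\Theta_{ij}$ are polynomials in $p(0)$, in the jet of $u$, and in the jet of the system at $x(0)$.

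\begin{lemma}\label{jets}
Fix $x=x(0)$, $p=p(0)\ne0$, a smooth control and $m\ge1$. Consider the $(m+1)$-jets of systems that are independent at $x$. The map sending such a jet to $h(0)$ and to the derivatives at $0$, of orders $0,\dots,m-1$, of
\[
H_{ij}\quad(0\le i<j\le k)\qquad\text{and}\qquad\Theta_{ij}+\Theta_{ji}\quad(1\le i\le j\le k)
\]
is a submersion.
\end{lemma}

\begin{proof}
Replacing $F_0$ by $F_0+\sum u_l(0)F_l$ is an invertible linear change in the source and in the target. So we may assume $u(0)=0$. Then, up to shorter brackets,
\[
H_{ij}^{(r)}(0)=\la p,\operatorname{ad}^r_{F_0}[F_i,F_j]\ra,\qquad \Theta^{(r)}_{ij}(0)=\la p,\operatorname{ad}^r_{F_0}[F_i,[F_0,F_j]]\ra .
\]
Choose coordinates $y_0,\dots,y_{n-1}$ centered at $x$ with $F_i(x)=\partial_i$, and a constant vector $W$ with $\la p,W\ra=1$. Add to each $F_i$ a homogeneous polynomial field $V_i$ of degree $d\ge1$. Brackets of length at most $d$ do not change at $x$. The bracket $[F_{i_1},[\dots,[F_{i_{d-1}},[F_i,F_j]]\dots]]$ changes there by
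\[
\partial_{i_1}\cdots\partial_{i_{d-1}}(\partial_iV_j-\partial_jV_i).
\]

Order the outputs by the length of their leading bracket, with $H$ before $\Theta$ at equal length. Adding $W$ to $F_j$ changes $H_j(0)$ and no other component of $h(0)$. For $i<j$, adding $y_0^ry_iW$ to $F_j$ changes $H_{ij}^{(r)}(0)$. It changes no earlier output and no other $H^{(r)}_{i'j'}(0)$. Finally, adding $y_0^ry_iy_jW$ to $F_0$ changes $(\Theta_{ij}+\Theta_{ji})^{(r)}(0)$. It changes no other output of the same or smaller length. These variations give a triangular matrix with nonzero diagonal.
\end{proof}

\paragraph{Conclusion.}
We use Thom's theorem in the following form (see \cite[Lemma 16]{BCS}). Let a set of jets be given in every chart by a semialgebraic subset of codimension greater than $n$ of the fiber. Then the systems whose jets avoid its closure form an open and dense subset of $\mathcal V$.

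Let $\Phi=(h,a,A)$, and take $m$ as in the theorem. By Lemma \ref{jets}, the condition $\Phi(z(t))=O(t^m)$ imposes $k+mk(k+1)/2$ independent equations on the jet of the system. These depend on the direction of $p$ and on $u(0),\dots,u^{(m-2)}(0)$, that is, on $n-1+k(m-1)$ parameters. Eliminating the parameters leaves a semialgebraic set of codimension at least
\[
\tfrac12mk(k-1)+2k-n+1\ge n+1 .
\]
So for a generic system $\Phi$ has contact less than $m$. For the lift $z$ of Theorem \ref{main}, the set $S(u)^{(1)}$ is contained in $\{t:\Phi(z(t))=0\}$. Lemma \ref{zeros} gives the bound.\qed

\subsection{Proof of Theorem \ref{odd}}

Let $N\in\R^k$ be the vector of signed principal Pfaffians of order $k-1$ of $A$. It is polynomial of degree $(k-1)/2$ in $A$ and satisfies $AN=0$. It is nonzero exactly when $A$ has rank $k-1$. Put
\[
P=\la a,N\ra,\qquad P_0=\{H_0,P\},\qquad P'=(\{H_i,P\})_{i\ge1},\qquad\kappa=\la P',N\ra .
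\]
Along a lift, $\dot P=P_0+\la P',u\ra$. On $\{\kappa\neq0\}$ set $\nu=N/|N|$ and $\varphi=P/|N|$. There the equations
\[
a+Au_s=\varphi\nu,\qquad P_0+\la P',u_s\ra=0
\]
define a unique smooth function $u_s$. With $v=u-u_s$,
\begin{equation}\label{oddsys}
\dot h=Av+\varphi\nu,\qquad\dot P=\la P',v\ra,
\end{equation}
and the linear map $v\mapsto(Av,\la P',v\ra)$ is injective.

\paragraph{Nondegenerate points.}

\begin{lemma}\label{nondeg}
Let an extremal satisfy $h=0$, $P=0$, $\kappa\neq0$ and $|u_s|\ne1$ at time $\bar t$. If $t_1<t_2$ are zeros of $(h,P)$ close enough to $\bar t$, then $u=u_s(z)$ on $[t_1,t_2]$. In particular, every time in $(t_1,t_2)$ is regular.
\end{lemma}

\begin{proof}
By \eqref{oddsys}, the mean of $u$ on $[t_1,t_2]$ tends to $u_s(z(\bar t))$ as $t_1,t_2\to\bar t$. So no such pair exists if $|u_s|>1$. Assume $|u_s|<1$. Put
\[
r=\rho+|\varphi|,\qquad J=\int_{t_1}^{t_2}(\rho+\varphi^2)\,dt .
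\]
By \eqref{oddsys}, it suffices to show that $J=0$.

Let $b$ be any smooth vector function with $\la b,\nu\ra>0$. Since the range of $A$ is $\nu^\perp$, we can write $P'/|N|=\kappa_b\,b+Ac_b$. Here $\kappa_b$ and $c_b$ are smooth, and $\kappa_b$ has the sign of $\kappa$. As $A$ is skew-symmetric, the function $\varphi_b=\varphi+\la c_b,h\ra$ satisfies
\[
\varphi_b=\varphi+O(\rho),\qquad\dot\varphi_b=\kappa_b\la b,v\ra+O(r).
\]
The function $E=\rho-\la u_s,h\ra$ is comparable to $\rho$, and $\dot E=\varphi\la\nu,v\ra+O(\rho)$ by \eqref{rho}. Hence $E-\varphi_\nu^2/(2\kappa_\nu)$ has derivative $O(\rho+\varphi^2)$. It vanishes at $t_1$, so it is $O(J)$ on $[t_1,t_2]$. Integrating, we get
\begin{equation}\label{energy}
\int_{t_1}^{t_2}\Big(E-\frac{\varphi^2}{2\kappa_\nu}\Big)dt=o(1)\,J\qquad\text{as }t_1,t_2\to\bar t .
\end{equation}
If $\kappa<0$, this forces $J=0$.

If $\kappa>0$, then \eqref{energy} gives $J\le C\int_{t_1}^{t_2}\varphi^2dt$. Take
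\[
\alpha=\frac{\la\nu,u_s\ra}{1-|u_s|^2},\qquad b=\nu+\alpha u_s,\qquad\psi=\la\nu,h\ra-\alpha E .
\]
Then $\la b,\nu\ra\ge1$, $\psi=\rho\la b,v\ra$ and $\dot\psi=\varphi-\alpha\varphi\la\nu,v\ra+O(\rho)$. Consequently
\[
\frac d{dt}\Big(\psi\varphi_b+\frac{\alpha\varphi_\nu^3}{3\kappa_\nu}\Big)=\varphi^2+\kappa_b\,\rho\la b,v\ra^2+O\big(r(\rho+\varphi^2)\big).
\]
The function being differentiated vanishes at $t_1$ and $t_2$. Thus $\int_{t_1}^{t_2}\varphi^2dt=o(1)J$, and again $J=0$.
\end{proof}

\paragraph{Degenerate points.}
Put $m=2nk$. We claim that for a generic system the function $(h,\kappa)$, and the function $(h,|u_s|^2-1)$ on $\{\kappa\ne0\}$, both have contact less than $m$.

Along a lift with smooth control, $h=O(t^m)$ means that $h(0)=0$ and $a+Au=O(t^{m-1})$. By Lemma \ref{jets}, these are $km$ independent equations, which prescribe $h(0)$ and the jet of $a$. All the conditions below depend on the direction of $p$ and on the $k(m-1)$ parameters $u(0),\dots,u^{(m-2)}(0)$. Note also that $P=\la a+Au,N\ra$ for any $u$.

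Suppose first that $h=O(t^m)$, $\kappa\neq0$ and $|u_s|^2-1=O(t^m)$. Then $P=O(t^{m-1})$, and \eqref{oddsys} gives $u-u_s=O(t^{m-2})$. So $|u|^2=1+O(t^{m-2})$, which removes $m-2$ parameters. The corresponding jets of systems have codimension at least $k+(m-2)-(n-1)>n$.

Suppose next that $h=O(t^m)$ and $\kappa=O(t^m)$. Differentiating the identity for $P$ along $\vec H_i$, with $u$ frozen, gives $\kappa=\Theta(N,N)+O(|a+Au|)$. Hence $\Theta(N,N)=O(t^{m-1})$. Now $\Theta(N,N)$ is a nonzero polynomial of degree $k$ in the entries of $A$ and of the symmetric part of $\Theta$. After a linear change of these variables, it is a constant multiple of a monic polynomial of degree $k$ in the first one.

Fix the Taylor polynomials of the other variables, and factor over Puiseux series in $t$. The first variable must then agree with one of the $k$ roots up to $O(|t|^{(m-1)/k})$. This leaves at most $k$ choices for its coefficients of degree less than $(m-1)/k$. By Lemma \ref{jets}, the corresponding jets of systems have codimension at least $k+(m-1)/k-(n-1)>n$. Thom's theorem proves the claim.

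\paragraph{Conclusion.}
Let $z$ be an extremal of such a generic system, and let $t\in S(u)^{(1)}$. Zeros of $h$ accumulate at $t$. By \eqref{hdot}, $a+A\bar u=0$ at $z(t)$ for some $\bar u\in B$, so $h=0$ and $P=0$ there. Split $S(u)^{(1)}$ into the parts where
\[
\kappa\ne0,\ |u_s|\ne1;\qquad\qquad\kappa\neq0,\ |u_s|=1;\qquad\qquad\kappa=0 .
\]
The first part is open in $S(u)^{(1)}$, and the second is open in the complement of the first. By Lemma \ref{nondeg}, the first part is discrete. By the claim and Lemma \ref{zeros}, each of the other two has height at most $\binom{k+m}{k+1}-1$. Then \eqref{add} gives $\hgt S(u)\le2\binom{k+m}{k+1}$.\qed

\bigskip

We end with two examples, both with $n=3$ and $k=2$, that delimit Theorem \ref{main}.

\begin{example}
An optimal trajectory may have a lift in $\Sigma_0$ even when \eqref{A} holds. Take
\[
F_0=\partial_3-\partial_1,\qquad F_1=\partial_1,\qquad F_2=\partial_2+x_1\partial_3 .
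\]
Since $\dot x_1=u_1-1\le0$, the control $u=(1,0)$ is the only one that joins $0$ to $(0,0,1)$, so it is optimal. Its lift $p=dx_3$ stays in $\Sigma_0$, while its lift $p=dx_1$ avoids $\Sigma$. The control is smooth, as the theorem predicts.
\end{example}

\begin{example}
The exception for $\Sigma_*$ cannot be dropped. For $(s,y)\in\R\times\mathbb C$ and $u\in\mathbb C$ with $|u|\le1$, consider
\[
\dot y=u,\qquad\dot s=1-\tfrac12s^2-|y|^2+s\la(1+i)y,u\ra .
\]
Then
\[
\dot s=1-\tfrac12|su-(1+i)y|^2-\tfrac12s^2(1-|u|^2)\le1 .
\]
Equality holds along $s=t$, $y=|t|^{1+i}/\sqrt2$, so this trajectory is time-optimal on every interval. Its control makes infinitely many turns on each side of $t=0$, like the spirals known at second-order singular points \cite{RML}. At the origin, $F_{01}$, $F_{02}$ and $F_{12}$ all vanish.
\end{example}

\begin{thebibliography}{99}

\bibitem{AB1} A.~A. Agrachev, C. Biolo. Switching in time-optimal problem: the 3D case with 2D control. \emph{J. Dyn. Control Syst.} \textbf{23} (2017), 577--595.

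\bibitem{AB2} A.~A. Agrachev, C. Biolo. Switching in time-optimal problem with control in a ball. \emph{SIAM J. Control Optim.} \textbf{56} (2018); arXiv:1610.06755.

\bibitem{AG} A.~A. Agrachev, R.~V. Gamkrelidze. Symplectic geometry for optimal control. In \emph{Nonlinear Controllability and Optimal Control}, Dekker, 1990.

\bibitem{AS} A.~A. Agrachev, A.~V. Sarychev. Sub-Riemannian metrics: minimality of abnormal geodesics versus subanalyticity. \emph{ESAIM Control Optim. Calc. Var.} \textbf{4} (1999).

\bibitem{AR} F. Angrisani, F. Rampazzo. Higher order necessary conditions for optimal controls not ranging in the interior. arXiv:2505.00790.

\bibitem{BCS} F. Boarotto, Y. Chitour, M. Sigalotti. Fuller singularities for generic control-affine systems with an even number of controls. \emph{SIAM J. Control Optim.} \textbf{58} (2020); arXiv:1909.01061, whose numbering we follow.

\bibitem{BS} F. Boarotto, M. Sigalotti. Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} \textbf{36} (2019), 327--346.

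\bibitem{CD} J.-B. Caillau, B. Daoud. Minimum time control of the restricted three-body problem. \emph{SIAM J. Control Optim.} \textbf{50} (2012), 3178--3202.

\bibitem{CFOR} J.-B. Caillau, J. F\'ejoz, M. Orieux, R. Roussarie. On singularities of minimum time control-affine systems. \emph{SIAM J. Control Optim.} \textbf{60} (2022).

\bibitem{CJT} Y. Chitour, F. Jean, E. Tr\'elat. Singular trajectories of control-affine systems. \emph{SIAM J. Control Optim.} \textbf{47} (2008).

\bibitem{Dm} A.~V. Dmitruk. Quadratic conditions for a Pontryagin minimum in an optimal control problem linear in the control, I, II. \emph{Math. USSR Izv.} \textbf{28} (1987) and \textbf{31} (1988).

\bibitem{Goh} B.~S. Goh. Necessary conditions for singular extremals involving multiple control variables. \emph{SIAM J. Control} \textbf{4} (1966), 716--731.

\bibitem{HL} E. Hakavuori, E. Le Donne. Non-minimality of corners in subriemannian geometry. \emph{Invent. Math.} \textbf{206} (2016).

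\bibitem{HPS} M.~W. Hirsch, C.~C. Pugh, M. Shub. \emph{Invariant Manifolds}. Lecture Notes in Math. 583, Springer, 1977.

\bibitem{LM} G.~P. Leonardi, R. Monti. End-point equations and regularity of sub-Riemannian geodesics. \emph{Geom. Funct. Anal.} \textbf{18} (2008).

\bibitem{OR} M. Orieux, R. Roussarie. Singularities of optimal time affine control systems: the limit case. arXiv:1907.02931.

\bibitem{RML} M.~I. Ronzhina, L.~A. Manita, L.~V. Lokutsievskiy. Neighborhood of the second-order singular regime in problems with control in a disk. \emph{Proc. Steklov Inst. Math.} \textbf{315} (2021).

\end{thebibliography}
\end{document}
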